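# Exact bandwidth thresholds for recovering higher-order product densities from binned product densities and pair correlation functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A stationary point process is observed in a cube of volume $n$ in $\mathbb R^d$. Only its empirical $m$th-order product density, or its empirical pair correlation function, is retained, as a histogram of bin width $b_n$ on a fixed bounded range of lags. We determine when a product density of higher order $\ell$ can be consistently estimated from this histogram, on the same range and up to the symmetries of the data. We assume a density form of Brillinger-mixing and smoothness of the $m$th-order product density. For the pair correlation function with $d\ge2$, the orders $3,\dots,d+1$ are never recoverable, while an order $\ell\ge d+2$ is recoverable exactly when $n^{\binom\ell2-2}b_n^{\binom{\ell-d}2}\to0$. For the $m$th-order product density, the orders $m+1,\dots,2m-2$ are recoverable at every polynomially small bandwidth, and we find the exact threshold for each higher order. At the thresholds we prove central limit theorems, which yield $\chi^2$-tests.

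**Keywords** Higher-order product densities · empirical pair correlation function · Brillinger-mixing · rigidity of graphs · unlabeled distances · $\chi^2$-goodness-of-fit tests

**Mathematics Subject Classification** 60G55 · 62M30 · 60F05 · 52C25

## 1 Introduction

Point process models are commonly checked by comparing an empirical product density or pair correlation function (PCF) with its hypothetical value. After work of Jolivet [14] and Heinrich [11], Heinrich and Klein [12] proved joint asymptotic normality of these estimators at finitely many lags for Brillinger-mixing processes; see Biscio and Lavancier [3] for determinantal processes. The limit law of the $m$th-order estimator involves only the $m$th-order product density. This suggests that the estimator cannot separate models which share that density, as the Poisson process and the cell process of Baddeley and Silverman [1] do for $m=2$.

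The present paper determines, order by order, what the whole estimator reveals. We use the uniform kernel on a grid of mesh $b$, a cubic window of volume $n$, and lags of length at most a fixed $R$. The processes satisfy the mixing and smoothness Condition **Br**$(m)$ of Section 2. The target is the $\ell$th-order product density on configurations of diameter less than $R$, averaged over the symmetries of the data and integrated against a test function. We obtain the following.

* From the second-order product density, an order $\ell\ge3$ is recoverable if and only if $n^{\binom\ell2-2}b^{d\binom{\ell-1}2}\to0$. All orders are recoverable if and only if $n^{4/3}b^d\to0$.
* From the PCF in dimension $d\ge2$, no order $3\le\ell\le d+1$ is recoverable at any bandwidth. An order $\ell\ge d+2$ is recoverable if and only if $n^{\binom\ell2-2}b^{\binom{\ell-d}2}\to0$.
* From the $m$th-order product density, $m\ge3$, the orders $m+1,\dots,2m-2$ are recoverable whenever $b\le n^{-\delta}$ for some $\delta>0$. Order $2m-1$ is recoverable if and only if $nb^{d(m-1)}\to0$, and every higher order also has an explicit threshold.

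Thus in the regime $nb^{d(m-1)}\to\infty$ of [12], with polynomially small bandwidth, the last recoverable order is $2m-2$ rather than $m$. At each threshold our estimator is asymptotically normal, with a variance determined by the $m$th-order product density.

Several ideas that we use have earlier sources. Karle and Hauptman [15] and Vaughan [17] extracted triplet information about a crystal from products of three diffraction intensities. Reconstruction of one finite configuration from exact unlabeled distances is treated in [5, 9, 10], and one-dimensional versions with integer data in [8, 13]. These works do not give the thresholds above, but we need a theorem of [9] in Section 4. Our statistic is an analogue of the signed subgraph counts of Bubeck et al. [6]. Products of centered marginal counts are also used to estimate joint moments in [7]. Our lower bound combines a local modification of the Poisson process, in the spirit of [1], with a Charlier expansion as in Wu and Yang [19].

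We now fix some notation. A point process (PP) $\Psi$ on $\mathbb R^d$ is always simple and stationary. We write $\varrho^{(j)}$ and $c^{(j)}$ for symmetric, translation invariant densities of its $j$th factorial moment and cumulant measures on $(\mathbb R^d)^j$. Thus
$$\varrho^{(j)}(x)=\sum_{\pi}\prod_{C\in\pi}c^{(\#C)}(x_C),$$
where $\pi$ runs over the partitions of $\{1,\dots,j\}$. The reduced densities of [12] arise by putting one argument at the origin $o$ and dividing by the intensity. A sum $\sum^*$ extends over pairwise distinct points, and $\Gamma_j$ is the $j$th cumulant.

Section 2 contains definitions and conditions. Section 3 treats the second-order product density, by arguments that carry over to the PCF in Section 4 and to higher-order product densities in Section 5. The appendix bounds the integrals that occur in the cumulants.

## 2 Binned empirical product densities

Let $W_n=[0,n^{1/d}]^d$, let $b=b_n\to0$, and fix $R>0$. We consider two kinds of measurement $L:(\mathbb R^d)^m\to\mathbb R^k$.

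* **PD**$(m)$: $m\ge2$, $L(x_1,\dots,x_m)=(x_2-x_1,\dots,x_m-x_1)$ and $k=d(m-1)$.
* **PCF**: $d\ge2$, $m=2$, $L(x_1,x_2)=\|x_2-x_1\|$ and $k=1$.

Let $[u]$ denote coordinatewise rounding to the nearest multiple of $b$.

**Definition.** For $t\in b\mathbb Z^k$ put
$$N_n(t)=\sum_{x_1,\dots,x_m\in\Psi\cap W_n}^*\mathbb 1\{[L(x_1,\dots,x_m)]=t\},$$
with an additional factor $1/2$ in case PCF. The *data* $D_n$ are the counts $N_n(t)$ for all $t=(t_1,\dots,t_{m-1})$ with $\max_i\|t_i\|\le R$.

Up to deterministic factors, these are the estimators of [12] with the uniform kernel, evaluated on a grid, with two changes. All points must lie in $W_n$, and the PCF weight $\|x_2-x_1\|^{1-d}$ is replaced by $t^{1-d}$. The grid and the second change ensure that $b$ really limits the resolution.

The group $G$ consists of the translations in case PD$(m)$ with $m\ge3$, of the maps $x\mapsto z\pm x$ in case PD$(2)$, and of all isometries in case PCF.

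**Br**$(m)$**.**

(i) For every $j\ge2$ the density $c^{(j)}$ exists, and
$$\sum_{z\in\mathbb Z^{d(j-1)}}\ \sup_{u\in z+[0,1]^{d(j-1)}}|c^{(j)}(o,u)|<\infty .$$

(ii) $\varrho^{(m)}$ is infinitely differentiable at configurations of distinct points.

Examples are Poisson and Thomas processes, and determinantal and log-Gaussian Cox processes with Gaussian kernel or covariance function.

Fix $\ell>m$. Let $\mathcal H$ be the family of the $e=\binom\ell m$ subsets of $\{1,\dots,\ell\}$ of size $m$. We call them *rows* and list each in increasing order. For $A\subset\mathcal H$ and $y\in(\mathbb R^d)^\ell$ put $L_A(y)=(L(y_S))_{S\in A}$. Let $a(A)$ be the maximal rank of the differential $dL_A$, with $a(\emptyset)=0$. Set
$$a_0=a(\mathcal H),\qquad \beta=\frac{ek-a_0}{e-2},\qquad\theta=k-\beta,\qquad\text{so that}\quad a_0=2\beta+\theta e. \tag{1}$$
For a partition $P$ of $\mathcal H$ put $\kappa(P)=\sum_{A\in P}a(A)-a_0$.

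A *slot* is a pair $(S,i)$ with $i\in S$. A *pattern* $H$ on $A$ is a partition of the slots of $A$ in which no class contains two slots of one row. Its classes are called *vertices*. Positions $x_p\in\mathbb R^d$ for the vertices give every row an ordered $m$-tuple, and $L^H(x)$ denotes the vector of the $L$-values of these tuples.

The pattern that identifies the slots with the same index $i$ is called *natural*. So is the one obtained from it by reversing all rows in case PD$(2)$, and so are those obtained by reversing any set of rows in case PCF.

**Definition.** A configuration is *regular* if it is an interior point of the set of $y\in(\mathbb R^d)^\ell$ with the following properties.

(a) The interpoint distances are positive and pairwise different. In case PD$(m)$, no two points agree in any coordinate.

(b) $dL_A(y)$ has rank $a(A)$ for every $A\subset\mathcal H$.

(c) If $H$ is a pattern on $A\subset \mathcal H$ and $L^H(x)=L_A(y)$, then $\operatorname{ran}dL^H(x)\supset\operatorname{ran}dL_A(y)$.

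Regularity is invariant under $G$ and under relabeling, and almost every $y$ is regular. Indeed, (a) and (b) fail only on a proper algebraic subset. For (c), divide the semialgebraic set $\{(x,y):L^H(x)=L_A(y),\ y\text{ satisfies (a)}\}$ into finitely many smooth semialgebraic manifolds. By Sard's theorem, the critical values of their projections to $y$ form a semialgebraic null set, whose closure is again null [4, Chapters 2 and 9]. Outside this set, every $\dot y$ lifts to a tangent vector $(\dot x,\dot y)$, and then $dL^H(x)\dot x=dL_A(y)\dot y$.

**Definition.** Let $y$ be regular with diameter less than $R$. A *test function of order $\ell$ at $y$* is a smooth, symmetric, $G$-invariant function $f\not\equiv0$ on $(\mathbb R^d)^\ell$, supported in the images under $G$ and relabeling of a sufficiently small neighborhood of $y$. The required smallness depends only on $y$ and $R$. The number
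$$\varrho^{(\ell)}[f]=\int f(o,u)\varrho^{(\ell)}(o,u)\,du$$
is *recoverable* if there are functions $T_n$ such that $T_n(D_n)\to\varrho^{(\ell)}[f]$ in probability for every PP satisfying **Br**$(m)$.

These numbers determine the $G$-average of $\varrho^{(\ell)}$ at almost all configurations of diameter less than $R$.

The last condition concerns only $L$ and $\ell$. It will be verified in Lemmas 3.5 and 4.1.

**Rk.**

(i) $\beta>0$, and $a(\mathcal H\setminus\{S\})=a_0$ for every row $S$.

(ii) $\kappa(P)\ge\beta(\#P-2)$, with equality only if all classes of $P$ are singletons.

(iii) $\kappa(P)\ge\beta(\#P-1)$ if at most one class is a singleton. The inequality is strict if $\#P\ge2$ and no class is a singleton.

(iv) $a(A)\ge2\beta+\theta\,\#A$ if the rows in $A$ cover $\{1,\dots,\ell\}$.

(v) Let $H$ be a pattern on $\mathcal H$. If $L^H(x)$ is the $L_{\mathcal H}$-image of a regular configuration for all $x$ in a set of positive measure, then $H$ is natural.

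## 3 Recovery from the empirical second-order product density

We first work with any $L$ satisfying **Rk**, and specialize to PD$(2)$ at the end of the section.

### 3.1 Asymptotic behavior of the mean, the variance and the cumulants

Let $f$ be a test function at $y$, and let $M\subset\mathbb R^{ek}$ be the image of $L_{\mathcal H}$. The vector $L_{\mathcal H}(x)$ determines $x$ continuously, up to a translation in case PD$(m)$ and up to an isometry in case PCF. Near $L_{\mathcal H}(y)$, the set $M$ is therefore a manifold of dimension $a_0$, with tangent spaces $\operatorname{ran}dL_{\mathcal H}$.

Fix a small closed ball about $L_{\mathcal H}(y)$ in which $M$ is the zero set of a submersion $\Phi$. Choose it so that its intersection $M_0$ with $M$ consists of images of regular configurations close to $y$. Since $f$ has small support, there is a continuous $F$, supported in the interior of the ball, with $F(L_{\mathcal H}(x))=\ell!\,f(x)$ whenever $L_{\mathcal H}(x)\in M_0$. For $t=(t_S)_{S\in\mathcal H}\in b\mathbb Z^{ek}$ put
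$$\omega^0_n(t)=F(t)\,\mathbb 1\{\operatorname{dist}(t,M)\le b\sqrt{ek}\}.$$

We remove the unknown means of the counts by finite differences. Number the rows $S_1,\dots,S_e$, and let $u$ be the first unit vector of $\mathbb R^k$. For positive integers $r$ and $\Lambda$ define
$$U_n(f)=\sum_t\omega_n^0(t)\prod_{i=1}^e\ \sum_{j=0}^r(-1)^j\binom rjN_n(t_{S_i}+j\Lambda^ibu)=\sum_t\omega_n(t)\prod_{S\in\mathcal H}N_n(t_S), \tag{2}$$
where $\omega_n$ is obtained by shifting the summation variables. It is bounded and vanishes outside an $O(b)$-neighborhood of $M_0$. For large $n$, the statistic $U_n(f)$ is a function of $D_n$.

Given $r$, we choose $\Lambda$ so large that, for small $b$,
$$\omega_n([L_{\mathcal H}(x)])=F([L_{\mathcal H}(x)])\quad\text{for all }x. \tag{3}$$
This is possible because, by **Rk**(i), no nonzero tangent vector at a point of $M_0$ is supported on a single row. Hence a nonzero shift $(j_i\Lambda^iu)_{i\le e}$, whose last nonzero entry has index $i$, has a normal component of length at least $\Lambda^{i-1}(c\Lambda-re)$, with $c>0$. For large $\Lambda$ this exceeds $2\sqrt{ek}$. Rounding moves a point by at most $b\sqrt{ek}/2$, and the curvature of $M$ contributes $O(b^2)$. So only the zero shift contributes to (3).

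Finally put
$$U_n^\circ(f)=\sum_t\omega_n(t)\prod_S\big(N_n(t_S)-\mathbb EN_n(t_S)\big),\qquad v_n(f)=\sum_t\omega_n(t)^2\prod_S\mathbb EN_n(t_S),$$
$$\sigma_n^2=n^eb^{ek-a_0}=n^2(nb^\beta)^{e-2}.$$
The sum defining $v_n(f)$ has $O(b^{-a_0})$ nonzero terms, and $\mathbb EN_n(t_S)=O(nb^k)$. Thus $v_n(f)=O(\sigma_n^2)$.

**Proposition 3.1.** *Assume **Br**$(m)$ and **Rk**. Let $b\le n^{-\delta}$ for some $\delta>0$ and all large $n$, and let $r>ek+e/\delta$. Then $U_n(f)-U_n^\circ(f)\to0$ in $\mathcal L_2$, and*
$$\mathbb EU_n^\circ(f)=n\varrho^{(\ell)}[f]+o(n+\sigma_n),\qquad \operatorname{Var}U_n^\circ(f)=v_n(f)+o(n^2+\sigma_n^2),$$
$$\Gamma_j(U_n^\circ(f))=o(n^j+\sigma_n^j)\quad\text{for }j\ge3 .$$

*Proof. Centering.* The mean $\mathbb EN_n(t)$ is the integral of a density over the bin of $t$. In case PD$(m)$ this density is
$$s\mapsto\varrho^{(m)}(o,s)\prod_{\alpha=1}^d\big(n^{1/d}-w_\alpha(s)\big),$$
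where $w_\alpha(s)$ is the width of $(o,s)$ in coordinate $\alpha$. By (a), $w_\alpha$ is linear near each $L(y_S)$. In case PCF the density is
$$s\mapsto\tfrac12s^{d-1}\int_{\|\xi\|=1}\varrho^{(2)}(o,s\xi)\prod_{\alpha=1}^d\big(n^{1/d}-s|\xi_\alpha|\big)\,d\xi .$$
In both cases every derivative is $O(n)$ near $L(y_S)$. Each finite difference in (2) therefore has mean $O(nb^r)$. By stationarity and Minkowski's inequality, all its $\mathcal L_q$-norms are $O(n)$. Since $U_n^\circ$ arises by centering these differences, $\|U_n-U_n^\circ\|_2=O(n^eb^{r-ek})\to0$.

*Negligible diagrams.* We use the terminology of the appendix. The cumulant $\Gamma_j(U_n^\circ)$ is a finite sum of integrals, indexed by connected diagrams on $j$ copies of $\mathcal H$ in which each block has at least two rows. The number $\nu$ of blocks is thus at most $je/2$. By Lemma A, the integral is $O(n^\nu b^\kappa)$ with $\kappa=\sum_i\kappa(P_i)\ge0$.

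If $\nu<j$, this is $o(n^j)$. If $\nu\ge j$ and $\kappa>\beta(\nu-j)$, it is
$$o\big(n^j(nb^\beta)^{\nu-j}\big)=o(n^j+\sigma_n^j).$$
In either case we call the diagram negligible.

*Mean.* Diagrams with $\nu\ge2$ are negligible by **Rk**(iii). If $\nu=1$ and the pattern is not natural, the integral is $o(n)$ by **Rk**(v) and Lemma A. For a natural pattern, summation over all partitions into clusters produces $\varrho^{(\ell)}$. By (3), the natural patterns contribute
$$\int_{W_n^\ell}F([L_{\mathcal H}(x)])\varrho^{(\ell)}(x)\,dx .$$
In case PD$(2)$, the same term with $L_{\mathcal H}(-x)$ is added. In case PCF, the $2^e$ natural patterns cancel the factor $2^{-e}$. By continuity of $F$ and symmetry of $\varrho^{(\ell)}$, the total is $n\varrho^{(\ell)}[f]+o(n)$.

*Variance.* The partition $P_1$ has $\nu_1$ classes. The partition $P_2$ has $\nu_2+1$ classes, of which only the old one can be a singleton. By **Rk**(ii) and (iii), $\kappa\ge\beta(\nu-2)$, strictly unless all classes of $P_1$ are singletons. In that remaining case there are $e$ blocks, each containing one row of each copy, and $\kappa(P_1)=ek-a_0$.

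Suppose that the two rows of some block have different vertex sets. Then the row from the second copy has a vertex lying in no other row. Moving this vertex leaves the first copy unchanged and, by **Rk**(i), moves the second copy in a direction not tangent to $M$. The rank in Lemma A is thus at least $ek-a_0+1$, and the integral is $O(b\sigma_n^2)$.

Otherwise the two rows of each block have the same vertices. By (a), a nonzero integral requires that they are copies of the same $S$, and in case PD$(m)$ that they have the same order. These diagrams sum to $v_n(f)$.

*Higher cumulants.* Order the copies so that each, after the first, shares a block with an earlier one. The new classes of the last copy are not singletons. Hence **Rk**(ii) and (iii) give
$$\kappa(P_1)\ge\beta(\nu_1-2),\qquad\kappa(P_i)\ge\beta(\nu_i-1)\quad(1<i<j),\qquad\kappa(P_j)\ge\beta\nu_j .$$
The right-hand sides add up to $\beta(\nu-j)$, so one strict inequality suffices.

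Suppose that equality holds for $i=j-1$. Then all classes of $P_{j-1}$ are singletons, and its $e-1\ge2$ new rows all lie in blocks that meet the last copy. Choose another admissible order, beginning with copy $j$ and then copy $j-1$. The second copy now has an old class with at least two rows, and it is not the last copy. Its inequality is therefore strict. □

### 3.2 An alternative to the Poisson process that cannot be detected

**Proposition 3.2.** *Assume **Rk**(iv) only. Let $f$ be a test function of order $\ell$, and let $\lambda,\gamma,c_0>0$. There is a PP $\Psi'$ with finite range of dependence, satisfying **Br**$(m)$, such that:*

1. *its product densities are $\varrho^{(j)}=\lambda^j$ for all $j<\ell$;*
2. *its value of $\varrho^{(\ell)}[f]$ differs from that of the Poisson process with intensity $\lambda$;*
3. *for all large $n$ with $nb^\beta\ge c_0$, the laws of $D_n$ under these two processes have total variation distance at most $\gamma$.*

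*Proof. Construction.* Let $\partial_i$ be the derivative in the first coordinate of the $i$th point. Starting from a configuration where $f\neq0$, integrate $\partial_1\cdots\partial_\ell f$ over displacements in $\prod_i[0,is]$. For large $s$, $f$ vanishes at all other corners of this box. Hence $\partial_1\cdots\partial_\ell f(y')\ne0$ for some $y'$, and we may take $y_1'=o$.

Let $\varphi_i$ be the derivative, in the first coordinate, of a narrow smooth bump at $y_i'$. Symmetrize $\prod_i\varphi_i(x_i)$ and scale it to obtain a function $g$ with
$$|g|\le1,\qquad\int g(x)\,dx_i=0\ \text{ for each }i,\qquad\int fg\ne0. \tag{4}$$
Its support is compact and consists of regular configurations of diameter less than $R$, lying within distance $R$ of $o$.

Let $B$ and $B'$ be the balls about $o$ of radii $2R$ and $4R$. Take a Matérn hard-core process of *centers* with minimal distance $9R$, and mark each center as *signal* or *noise* by a fair coin. Given the centers, start from a Poisson process of intensity $\lambda$, and change its law independently in each ball $z+B'$ with a signal center $z$. The new density is $1+\varepsilon g(x-z)$ on configurations $x$ of exactly $\ell$ points, and $1$ on all others. Call the resulting stationary PP $\Psi_\varepsilon$, $0\le\varepsilon\le1$.

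By (4), $\varrho^{(j)}=\lambda^j$ for $j<\ell$. If $\lambda_s$ is the intensity of the signal centers, then
$$\varrho^{(\ell)}(x)=\lambda^\ell\Big(1+\varepsilon\lambda_s\exp(-\lambda|B'|)\int g(x-z)\,dz\Big).$$
This proves 1 and 2 for $\varepsilon>0$. The process has finite range of dependence, and $\varrho^{(j)}\le(2\lambda)^j$ for all $j$. So each $c^{(j)}(o,\cdot)$ is bounded with bounded support, and **Br**$(m)$ holds.

*Conditioning.* Call a center $z$ *open* if $z+(B'\setminus B)$ is empty and one of the following holds.

* It is a signal center, and $z+B$ contains $0$ or $\ell$ points.
* It is a noise center with $z+B\subset W_n$, and either $z+B$ is empty, or it contains $m$ points and an independent auxiliary coin succeeds.

Condition on the marked centers, on the set of open centers, and on all points outside the balls $z+B$ with $z$ open. The law of this information does not depend on $\varepsilon$. Given it, the contents of the open balls are independent.

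An open signal ball is empty with a fixed probability $q_0\in(0,1)$. Otherwise it has $\ell$ points with density $(1+\varepsilon g)/|B|^\ell$ relative to its center. An open noise ball has $m$ independent uniform points with probability $\eta$, and is empty otherwise. We choose the auxiliary coin so that $0<\eta\le\gamma/4$.

There are $O(n)$ signal balls meeting $W_n$. By Chebyshev's inequality, there are at least $cn$ open noise balls with probability tending to one, and we work on this event. No tuple counted in $D_n$ has points both inside and outside an open ball.

Replace the binomial number of occupied noise balls by a Poisson variable with the same mean. This changes the law by at most $\eta$ in total variation [2]. Define the *type* of an $m$-point set as the multiset of the values $[L]$ over its orderings. The type determines the contribution of the set to $D_n$. The numbers $Y_\tau$ of noise sets of the various types $\tau$ are now independent Poisson variables, with means $\mu_\tau$.

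For almost every $x\in\operatorname{supp}g$, every type $\tau$ of an $m$-subset of $x$ satisfies
$$\mu_\tau\ge cnb^k. \tag{5}$$
Indeed, the density of $L$ for uniform points in $B$ is bounded below near the values concerned. In case PCF a type is an interval of length $b$. In case PD$(m)$ the type is constant on the cells cut out by the hyperplanes on which a coordinate of some $x_i-x_j$ lies in $\frac b2\mathbb Z$. In the coordinates $L$, these cells are translates of finitely many fixed polytopes scaled by $b$.

*Differentiation.* Let $T$ be a function of the data with values in $[0,1]$. In the conditional, Poissonized model,
$$\frac d{d\varepsilon}\mathbb E_\varepsilon T=\frac{1-q_0}{q_0|B|^\ell}\,\mathbb E_\varepsilon\sum_z\int g(x)\,T^{z,x}\,dx .$$
Here $z$ runs over the open signal centers whose balls are empty and meet $W_n$, and $T^{z,x}$ is the value of $T$ after inserting $z+x$. This insertion has the same effect as adding one to $Y$ at the type of $x_S$, for each row $S$ with $z+x_S\subset W_n$.

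For a Poisson variable $Y$ with mean $\mu$, define the Charlier polynomials by $\sum_iK_i(Y)s^i/i!=\exp(-s)(1+s/\mu)^Y$. For bounded $\phi$ they satisfy
$$\mathbb E\phi(Y+j)=\mathbb E\Big[\phi(Y)\sum_{i=0}^j\binom jiK_i(Y)\Big],\qquad\mathbb E[K_i(Y)K_j(Y)]=\mathbb 1\{i=j\}\frac{j!}{\mu^{j}}.$$
Let $j_\tau(A,x)$ be the number of rows $S\in A$ for which $x_S$ has type $\tau$. The derivative is then a constant multiple of $\mathbb E_\varepsilon[T\sum_{A\subset\mathcal H}Q_A]$, where
$$Q_A=\sum_z\int g(x)\,\mathbb 1\{z+x_S\subset W_n\text{ for all }S\in A\}\prod_\tau K_{j_\tau(A,x)}(Y_\tau)\,dx .$$

If $A$ misses an index $i$, integration over $x_i$ gives $Q_A=0$ by (4). Otherwise $\#A\ge2$. For fixed $x$, the equalities $j_\tau(A,x')=j_\tau(A,x)$ for all $\tau$ confine $L_A(x')$ to a bounded number of cubes of side $b$. By (b), such $x'\in\operatorname{supp}g$ have volume $O(b^{a(A)})$. Orthogonality, (5) and **Rk**(iv) give
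$$\mathbb E_\varepsilon Q_A^2\le Cn^2b^{a(A)}(nb^k)^{-\#A}\le C(nb^\beta)^{2-\#A}\le C'.$$
The derivative is therefore bounded uniformly in $n$, $\varepsilon$ and $T$. The total variation distance in 3 is at most $2\eta+C''\varepsilon+o(1)$. Take $\Psi'=\Psi_\varepsilon$ with $\varepsilon$ small. □

### 3.3 Thresholds and central limit theorems

**Theorem 3.3.** *Assume **Rk**, and let $f$ be a test function of order $\ell$. Then $\varrho^{(\ell)}[f]$ is recoverable if and only if $nb^\beta\to0$. In that case, for $r>e(k+\beta)$, the estimator $U_n(f)/n$ converges to it in $\mathcal L_2$ for every PP satisfying **Br**$(m)$.*

*Proof.* If $nb^\beta\to0$, then $\sigma_n=o(n)$ and Proposition 3.1 applies with $\delta=1/\beta$. Otherwise $nb^\beta\ge c_0>0$ along a subsequence. A consistent estimator would separate the two processes of Proposition 3.2 with error probabilities tending to zero. This is impossible for $\gamma=1/2$. □

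**Theorem 3.4.** *Under the assumptions of Proposition 3.1, suppose that $\liminf nb^\beta>0$ and that $\varrho^{(m)}$ is positive at configurations of distinct points. Let $f_1,\dots,f_q$ be test functions of order $\ell$, with sufficiently small supports, at configurations no two of which have an interpoint distance in common. Then*
$$\Big(\frac{U_n(f_i)-n\varrho^{(\ell)}[f_i]}{\sqrt{v_n(f_i)}}\Big)_{i=1}^q\xrightarrow{d}\mathcal N(0_q,I_q),\qquad\sum_{i=1}^q\frac{\big(U_n(f_i)-n\varrho^{(\ell)}[f_i]\big)^2}{v_n(f_i)}\xrightarrow{d}\chi_q^2 .$$

*Proof.* By (3), $|\omega_n|$ is bounded below at $cb^{-a_0}$ or more grid points. Since also $\mathbb EN_n(t_S)\ge cnb^k$, we have $v_n(f_i)\asymp\sigma_n^2$. Moreover $n=O(\sigma_n)$.

The proof of Proposition 3.1 applies equally to joint cumulants, with a different weight on each copy. In the covariance of two different statistics, the diagrams that produced $v_n$ vanish, because they require a common distance. Thus the normalized centered statistics have means tending to zero, covariance matrix tending to $I_q$, and higher joint cumulants tending to zero. The method of moments and the continuous mapping theorem complete the proof. □

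Since $v_n$ depends only on $\varrho^{(m)}$, this gives an asymptotic $\chi^2$-test of a hypothesis that specifies just $\varrho^{(m)}$ and $\varrho^{(\ell)}$. At the threshold $b\asymp n^{-1/\beta}$ we have $v_n\asymp n^2$, so a wrong value of $\varrho^{(\ell)}[f_i]$ shifts the $i$th component by an amount of order one.

It remains to verify **Rk**. With Section 5 in mind, we do so for every $m$.

**Lemma 3.5.** *Condition **Rk** holds in case PD$(m)$ for all $\ell\ge2m-1$, with $a_0=d(\ell-1)$.*

*Proof.* The rank $a(A)$ is $d$ times the number of indices covered by $A$, minus $d$ times the number of connected components of $A$. This gives (i), the value of $a_0$, and
$$\theta=\frac{d(\ell-2m+1)}{e-2}\ge0 .$$
For $A\ne\emptyset$ write $a(A)=k+d\,s(A)$. Then $0\le s(A)\le\ell-m$, and $s(A)=0$ only for singletons. Gluing the components of $A$ together at single indices produces $\#A$ distinct rows on $m+s(A)$ indices. Hence
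$$\#A\le h(s(A)),\qquad h(s)=\binom{m+s}m=\prod_{i=1}^m\Big(1+\frac si\Big).$$

By convexity of $h$, we have $\#A-1\le s(A)(e-1)/(\ell-m)$. Also $\theta(e-1)<d(\ell-m)$. Indeed, this inequality is equivalent to $\ell-2m+1<(m-1)(e-2)$, which holds since $e\ge\ell$. Therefore
$$a(A)\ge\beta+\theta\,\#A,\quad\text{strictly if }\#A\ge2. \tag{6}$$
Summing (6) over a partition and using (1) proves (ii). A connected covering family has rank $a_0$, and a disconnected one splits into two parts whose ranks add. So (1) and (6) prove (iv).

For (iii), put $s=\sum_{A\in P}s(A)$. Then
$$\kappa(P)=k(\#P-1)+d(s-\ell+m).$$
The polynomial $h$ has nonnegative coefficients and constant term $1$. Its quadratic coefficient is $1/2$ for $m=2$ and at least $1$ for $m\ge3$. Thus $h(s_1)+h(s_2)\le h(s_1+s_2)$ for $s_1,s_2\ge1$, strictly if $m\ge3$. If $P$ has at most one singleton, it follows that $e\le h(s)+1$. Since
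$$h(\ell-m-1)+1=\binom{\ell-1}m+1<e,$$
we get $s\ge\ell-m$, and so $\kappa(P)\ge k(\#P-1)\ge\beta(\#P-1)$.

Now let $\#P\ge2$, with no singleton. The last inequality is strict if $\ell>2m-1$. If $\ell=2m-1$ and $m\ge3$, then $e<h(s)$, so $s>\ell-m$. If $\ell=3$ and $m=2$, no such partition exists.

For (v), the map $L^H$ is linear and $M$ is a subspace. The hypothesis and (c) show that the range of $L^H$ equals $M$. So $L^H(x)=L_{\mathcal H}(y(x))$ for a linear map $y(\cdot)$ that is surjective modulo translations. Each $y_j-y_i$ is identically equal to some $x_p-x_{p'}$.

The forms $y_i-y_1$, $i\ge2$, are distinct, and their pairwise differences are again of this kind. Any two of them therefore share their first vertex or their second vertex. This forces all of them to share the first vertex, or all to share the second. Thus $y_i-y_1=\pm(x_{p_i}-x_{p_1})$ with a common sign. For the plus sign, every slot $(S,i)$ belongs to $p_i$. For the minus sign, $(S,i)$ belongs to $p_j$ for every other $j\in S$, so $m=2$ and all rows are reversed. □

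**Theorem 3.6.** *In case PD$(2)$, let $f$ be a test function of order $\ell\ge3$. Then $\varrho^{(\ell)}[f]$ is recoverable if and only if*
$$b^d\,n^{1+\frac{2(\ell-3)}{(\ell-1)(\ell-2)}}\to0 .$$
*All orders $\ell\ge3$ are recoverable if and only if $b^dn^{4/3}\to0$. Theorem 3.4 applies with $\beta=d\binom{\ell-1}2/\big(\binom\ell2-2\big)$.*

*Proof.* Combine Theorem 3.3 and Lemma 3.5. The exponent of $n$ equals $1,\frac43,\frac43,\frac{13}{10}$ for $\ell=3,4,5,6$, and decreases thereafter. □

**Remark 3.7.** The process in Proposition 3.2 depends on $R$ and $f$. All our impossibility statements concern a fixed range of lags. They do not assert that one pair of processes stays indistinguishable as $R$ grows.

## 4 Recovery from the empirical pair correlation function

In case PCF, a family $A\subset\mathcal H$ is a graph, and $a(A)$ is its rank in the generic $d$-dimensional rigidity matroid. The complete graph on $v$ vertices has rank $\binom v2$ for $v\le d+1$, and rank $dv-\binom{d+1}2$ for $v\ge d+1$.

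The *measurement variety* of a graph is the complex Zariski closure of the set of its vectors of squared edge lengths in dimension $d$. It is irreducible, and its dimension is the rank of the graph. We use the following special case of Garamvölgyi, Gortler and Jordán [9, Theorems 2.19 and 3.6].

*Let $d\ge2$ and $\ell\ge d+2$, and let $H$ be a simple graph without isolated vertices. If a bijection between the edges of $H$ and those of the complete graph on $\ell$ vertices identifies their measurement varieties, then it is induced by a graph isomorphism.*

**Lemma 4.1.** *Condition **Rk** holds in case PCF for all $\ell\ge d+2$, with $\beta=\binom{\ell-d}2/\big(\binom\ell2-2\big)$.*

*Proof.* We have $e-a_0=\binom{\ell-d}2>0$ and $\theta=1-\beta>0$. If deleting one edge lowered the rank, then by symmetry deleting any edge would, which gives $a_0=e$. This proves (i).

We claim that
$$a(A)\ge2\beta+\theta\,\#A\qquad\text{whenever }\#A\ge2. \tag{7}$$
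Let $A$ have $v$ non-isolated vertices. If $v=3$, then $a(A)=\#A$ and (7) holds.

For $v\ge4$ we use a random ordering of the vertices, a device also used in rigidity theory by Villányi [18]. At each vertex retain $d$ edges leading to earlier vertices, or all such edges if there are fewer. At a configuration in general position, the gradients of the retained lengths are linearly independent, because their matrix is block triangular. A vertex of degree $s$ has a number of earlier neighbors that is uniform on $\{0,\dots,s\}$. Taking expectations gives $a(A)\ge\sum_p\psi(\deg p)$, where
$$\psi(s)=\begin{cases}s/2,&s\le d,\\[2pt] d-\dfrac{d(d+1)}{2(s+1)},&s\ge d.\end{cases}$$
The function $\psi(s)-\theta s/2$ is concave, and all degrees lie in $[1,v-1]$. Hence
$$a(A)-\theta\,\#A\ge\min\Big\{\frac{v\beta}2,\ v\psi(v-1)-\theta\binom v2\Big\}.$$
The first entry is at least $2\beta$. For $v\le d+1$ the second equals $\beta\binom v2\ge2\beta$. For $d+1\le v\le\ell$ it equals $dv-\binom{d+1}2-\theta\binom v2$. This is concave in $v$, with end values $\beta\binom{d+1}2\ge3\beta$ and $2\beta$. So (7) holds.

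Inequality (7) contains (iv). If $P$ has $j$ classes that are not singletons, then (1) and (7) give $\kappa(P)\ge\beta(\#P-2+j)$. This proves (ii) and (iii).

For (v), the pattern $H$ is a simple graph, because the distances in a regular configuration are different. A polynomial vanishing on the measurement variety of the complete graph vanishes at the squared lengths of $H$ on a set of positive measure, and hence identically. So the variety of $H$ is contained in that of the complete graph. By (c) its dimension is at least $a_0$, and irreducibility gives equality. The quoted theorem shows that $H$ is natural. □

**Theorem 4.2.** *In case PCF, let $f$ be a test function of order $\ell$.*

(a) *If $3\le\ell\le d+1$, then $\varrho^{(\ell)}[f]$ is not recoverable, however fast $b$ tends to zero.*

(b) *If $\ell\ge d+2$, then $\varrho^{(\ell)}[f]$ is recoverable if and only if*
$$n^{\binom\ell2-2}\,b^{\binom{\ell-d}2}\to0 ,$$
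*and Theorem 3.4 applies with the value of $\beta$ in Lemma 4.1.*

*Proof.* In (a) we have $a(A)=\#A$ for every $A$. Thus $\beta=0$ and $\theta=1$, and **Rk**(iv) holds. Since $nb^\beta=n$, Proposition 3.2 applies to every bandwidth sequence. Part (b) follows from Theorem 3.3 and Lemma 4.1. □

In the plane, the third order is never recoverable. The fourth, fifth and sixth orders are recoverable exactly when $b=o(n^{-4})$, $b=o(n^{-8/3})$ and $b=o(n^{-13/6})$, respectively.

## 5 Recovery from empirical higher-order product densities

For $m\ge3$, two different $m$-point sets can share a difference vector. This makes some higher orders visible at much larger bandwidths.

**Theorem 5.1.** *In case PD$(m)$ with $m\ge3$, let $f$ be a test function of order $\ell$.*

(a) *Let $m<\ell\le2m-2$. Then $\varrho^{(\ell)}[f]$ is recoverable whenever $b\le n^{-\delta}$ for some $\delta>0$. If $\varrho^{(m)}$ is known, it can be consistently estimated from $D_n$ for every sequence $b\to0$, under **Br**$(m)$(i) alone.*

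(b) *Let $\ell\ge2m-1$ and $e=\binom\ell m$. Then $\varrho^{(\ell)}[f]$ is recoverable if and only if*
$$n^{e-2}\,b^{d(e(m-1)-\ell+1)}\to0 ,$$
*and Theorem 3.4 applies. For $\ell=2m-1$ this condition is $nb^{d(m-1)}\to0$.*

*Proof.* Part (b) follows from Theorem 3.3 and Lemma 3.5.

For (a), put $p=2m-\ell\ge2$. Repeat the construction (2) with $e=2$ and with $\mathcal H$ replaced by the two rows
$$S=\{1,\dots,m\},\qquad S'=\{1,\dots,p\}\cup\{m+1,\dots,\ell\}.$$
These rows still determine a configuration up to translation. The subspace $M$ is defined by the equality of their first $p-1$ difference vectors. Neither shift direction is tangent to $M$, so (3) holds for large $\Lambda$.

Every diagram in the mean of $U_n^\circ$ has one block. By Lemma A it contributes $o(n)$, unless $L^H(x)\in M_0$ on a set of positive measure. In that case the first $p-1$ differences of the two rows agree identically, so their first $p$ slots are identified in order. A further identification would make two points of a regular configuration coincide. Thus $H$ is natural, and $\mathbb EU_n^\circ=n\varrho^{(\ell)}[f]+o(n)$.

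A diagram in the variance has either one block, or two blocks each containing one row of each copy. In the second case $\kappa(P_1)=2d(m-1)-d(\ell-1)=d(p-1)$. Lemma A gives
$$\operatorname{Var}U_n^\circ=O\big(n+n^2b^{d(p-1)}\big)=o(n^2).$$
So far only **Br**$(m)$(i) and $b\to0$ were used, and $U_n^\circ$ can be computed from $D_n$ when $\varrho^{(m)}$ is known. For unknown $\varrho^{(m)}$ and $b\le n^{-\delta}$, the centering step of Proposition 3.1 allows us to replace $U_n^\circ$ by $U_n$. □

In particular, consider two PPs satisfying **Br**$(3)$(i) with the same third-order product density, whose fourth-order product densities differ on a non-null set of configurations of diameter less than $R$. The laws of their third-order histograms are asymptotically singular for every sequence $b\to0$.

## Appendix: Diagram integrals

The following expansion is a form of the method of Leonov and Shiryaev [16]; compare the appendix of [12].

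Take $j$ copies of $\mathcal H$, which may also be the two-row family of Section 5. A *diagram* is a pattern on all their rows, together with a partition of its vertices into *clusters*. Two rows are linked if they meet a common cluster, in particular if they share a vertex. The connected components of rows are the *blocks*. The diagram is *connected* if its blocks connect all $j$ copies.

Let the diagram have $v$ vertices, and let $L^{(i)}(x)$ be the vector of $L$-values of the $i$th copy. Its integral is
$$I=\int_{W_n^v}\prod_{i=1}^j\omega_n([L^{(i)}(x)])\prod_{\text{clusters }C}c^{(\#C)}(x_C)\,dx ,$$
multiplied by $2^{-je}$ in case PCF.

Sorting tuples by their coincidences and expanding product densities into cumulant densities shows that $\mathbb EU_n^j$ is the sum of all these integrals. For fixed bins, the integrals factorize over blocks. By inclusion and exclusion, centering the counts therefore deletes exactly the diagrams having a block with a single row. The remaining integrals factorize over the connected groups of copies. Hence $\Gamma_j(U_n^\circ)$ is the sum over the connected diagrams without one-row blocks.

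Fix an order of the copies. The rows of copy $i$ whose blocks meet an earlier copy form its *old class*. Each of the other $\nu_i$ blocks meeting copy $i$ cuts out a *new class*. Let $P_i$ be the partition of $\mathcal H$ into these classes, omitting the old class if it is empty. The number of blocks is $\nu=\sum_i\nu_i$.

**Lemma A.** *Assume **Br**$(m)$(i), and let $X_0=\{x:L^{(i)}(x)\in M_0\text{ for all }i\}$.*

1. *If $X_0$ is a null set, then $I=o(n^\nu)$.*
2. *If the map $x\mapsto(\Phi(L^{(i)}(x)))_{i\le j}$ has rank at least $\kappa$ at every point of $X_0$, then $I=O(n^\nu b^\kappa)$.*
3. *The hypothesis of 2 holds with $\kappa=\sum_i\kappa(P_i)$, for every order of the copies.*

*Proof.* Divide the domain into products of unit lattice cubes, and bound each cumulant density by its supremum on the corresponding cubes. On the support of the integrand, every row has bounded diameter.

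In each block, choose the cube of one vertex in $O(n)$ ways. Then sum successively over rows and clusters that meet vertices already placed. Each step costs a bounded factor, by the diameter bound or by **Br**$(m)$(i). Thus $|I|\le Cn^\nu V_b$. Here $V_b$ is the largest volume, within one product of unit cubes, of the set where all $L^{(i)}(x)$ lie within $Cb$ of $M_0$.

Each connected component of the pattern can be translated separately without changing any $L^{(i)}$. So it suffices to bound this volume in one fixed compact box $X$. As $b\downarrow0$, the closed sets concerned decrease to $X\cap X_0$. This proves 1.

For small $b$, these sets lie in any given neighborhood of the compact set $X\cap X_0$. Near each of its points, $\kappa$ components of the map in 2 can be completed to a coordinate system. These components must be $O(b)$. A finite cover gives $V_b=O(b^\kappa)$, which proves 2.

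For 3, fix $x\in X_0$ and a copy $i$, with old class $A_0$ and new classes $A_1,\dots,A_{\nu_i}$. Let $T$ be the tangent space of $M$ at $L^{(i)}(x)$. Moving only the vertices of the new blocks changes $L^{(i)}$, to first order, through a space $V=V_1\oplus\dots\oplus V_{\nu_i}$.

Different blocks have disjoint vertices, so $V_h$ is the projection of $\operatorname{ran}dL^{(i)}(x)$ to the rows in $A_h$. By (c) this range contains $T$, and by (b) it follows that $\dim V_h\ge a(A_h)$. Vectors in $V\cap T$ vanish on $A_0$, so $\dim(V\cap T)\le a_0-a(A_0)$. Since $\ker d\Phi=T$, the rank of $d\Phi$ on $V$ is at least
$$\sum_{h=0}^{\nu_i}a(A_h)-a_0=\kappa(P_i).$$
These motions do not affect earlier copies. The full Jacobian is therefore block triangular, and its rank is at least $\sum_i\kappa(P_i)$. □
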